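# Fully Abstract Models for Timed Soft Concurrent Constraint Programs: Results under Maximal Parallelism, Timed Results under Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistarelli, Gabbrielli, Meo and Santini gave compositional and correct semantics for two timed soft concurrent constraint languages: *tsccp*, based on maximal parallelism, and *tsccp-i*, based on interleaving. We strengthen correctness to full abstraction, for every nontrivial c-semiring and every finite domain with at least two values. For *tsccp* the observables are the original ones, the results of successful computations. For *tsccp-i* they are these results together with their running times. Both theorems cover recursion, hiding and both kinds of threshold. For *tsccp* we also give a fully abstract semantics by explicit equations on saturated reactive sequences, in two settings: hiding-free agents over any such semiring, and the sublanguage with valued thresholds over an invertible semiring. Full abstraction for *tsccp-i* when running time is not observed is left open.

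## 1 Introduction

Agents that negotiate over a shared resource depend on the quality of an offer and on the moment at which it arrives. Replacing one of them is therefore delicate. A new bidder may reach the same agreement as the old one when run alone, and still cause a partner to miss a deadline or to exceed a cost bound. A semantics should say exactly which replacements are safe.

*Timed Soft Concurrent Constraint Programming* (Bistarelli et al. 2015) describes such agents. It combines the discrete clock of *tccp* (de Boer et al. 2000) with the semiring-valued constraints and thresholds of *sccp* (Bistarelli et al. 2006). In the language *tsccp*, all enabled agents act at every tick. In *tsccp-i*, one agent acts at each tick while the timers of the others run down.

The main results of Bistarelli et al. (2015) are semantics based on *timed reactive sequences*, proved compositional and correct for the two languages. Agents with equal denotations are therefore interchangeable. The converse property, *full abstraction*, is not addressed there, and it fails for their model of *tsccp* (Example 2).

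For crisp *tccp* a fully abstract model is known (de Boer et al. 2000), but its constraint systems are lattices. Soft constraints need be neither idempotent nor cancellative, and a store need not be a multiple of a constraint that it entails. Moreover, a threshold can detect whether the store depends on a hidden variable. Interleaving adds a further difficulty: every test costs a tick, which the tested agent can notice.

We prove the following, for any c-semiring with $\mathbf 0\ne\mathbf 1$ and any finite domain with at least two values. Two conventions on hiding are fixed in Section 2.2.

1. For all of *tsccp*, with its original observables, we give a compositional model in which inclusion is exactly the contextual preorder (Theorem 1).
2. In two settings this preorder is captured by a step-by-step saturation of reactive sequences, and the saturated semantics is the least solution of explicit equations (Theorems 2 and 3). The first setting is that of hiding-free agents, with no further condition on the semiring. The second allows hiding, but requires valued thresholds and an invertible semiring. The key fact is that unused variables let an environment perform several experiments at once.
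3. For all of *tsccp-i* we give a compositional model that is correct for the original observables, and fully abstract when running time is observed too (Theorem 4). The key fact is that a context can enforce an exact schedule without spending any extra tick while the tested agent runs.

Section 2 recalls the languages, and Section 3 defines the contextual preorders. Sections 4 and 5 treat maximal parallelism, and Section 6 treats interleaving. Section 7 discusses related work and Section 8 concludes.

## 2 Background

### 2.1 Soft Constraints

A *c-semiring* $\langle K,+,\times,\mathbf 0,\mathbf 1\rangle$ is a commutative semiring in which $+$ is idempotent and has $\mathbf 1$ as absorbing element (Bistarelli et al. 1997). It is ordered by $a\le b$ iff $a+b=b$. It is *invertible* if $a\le b$ implies $a=b\times u$ for some $u$ (Bistarelli and Gadducci 2006). The weighted, probabilistic, fuzzy and Boolean semirings are invertible.

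Fix a c-semiring with $\mathbf 0\neq\mathbf 1$, a countably infinite set $V$ of variables, and a finite domain $D$ with $|D|\ge2$. A *constraint* maps assignments $\eta:V\to D$ to $K$ and depends on finitely many variables. Combination $\otimes$ and the order $\sqsubseteq$ are pointwise, and $\sigma$ *entails* $c$ if $\sigma\sqsubseteq c$. We always have $\sigma\otimes c\sqsubseteq\sigma$. We write $\bar a$ for a constant constraint, $\exists_X\sigma$ for the sum of $\sigma$ over the values of the variables in $X$, and $\sigma{\Downarrow_\emptyset}\in K$ for the sum over all variables.

A *threshold* $\theta$ is a predicate on stores of one of two kinds:

- a *valued* threshold, with level $a\in K$, holds at $\sigma$ if $\sigma{\Downarrow_\emptyset}\not<a$;
- a *pointwise* threshold $[\phi]$ holds at $\sigma$ if $\sigma\not\sqsubset\phi$, where $\sqsubset$ is the strict order.

The valued threshold with level $\mathbf 0$ always holds and is omitted from the notation. Both kinds satisfy
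$$\theta(\sigma')\ \text{ and }\ \sigma'\sqsubseteq\sigma\quad\Longrightarrow\quad\theta(\sigma).\tag{1}$$

We split $V$ into two infinite sets, the *public* variables and the set $L$ of *private* variables. Programs are written with public variables, and the new variables created by hiding are taken from $L$. A constraint or threshold is *public* if it depends on no private variable. Put $\sigma^\circ=\exists_L\sigma$. Then $\sigma\sqsubseteq\sigma^\circ$, with equality iff $\sigma$ is public. For public $c$,
$$\sigma\sqsubseteq c\iff\sigma^\circ\sqsubseteq c,\qquad(\sigma\otimes c)^\circ=\sigma^\circ\otimes c,\qquad\sigma^\circ{\Downarrow_\emptyset}=\sigma{\Downarrow_\emptyset}.\tag{2}$$
In particular, the threshold $[\sigma^\circ]$ holds at $\sigma$ iff $\sigma$ is public.

**Lemma 1.** *Let $\sigma^\circ=\tau^\circ$, and let $\theta$ be a public threshold that holds at $\sigma$ and fails at $\tau$. Then $\theta$ is pointwise, $\sigma$ is public, and $\tau$ is not.*

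*Proof.* By (2), $\theta$ is not valued, so $\theta=[\phi]$ and $\tau\sqsubset\phi$. By (2) again, $\sigma\sqsubseteq\phi$. Since $\theta$ holds at $\sigma$, we get $\sigma=\phi$, which is public. Finally $\tau\ne\phi=\tau^\circ$. ∎

### 2.2 The Two Languages

**Definition 1 (Agents).** Both languages have the agents
$$A::=\mathbf{success}\mid\mathbf{tell}(c)\to_\theta A\mid\textstyle\sum_{j=1}^k\mathbf{ask}(c_j)\to_{\theta_j}A_j\mid A\parallel A\mid\exists xA\mid p(x).$$
The language *tsccp* adds $\mathbf{now}_\theta\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$. The language *tsccp-i* adds $\mathbf{askp}_k(c)?_\theta\,A:B$, for $k\ge0$.

An agent comes with declarations $p(x)::A$, where the free variables of $A$ are among the parameters $x$. Hiding is read as renaming, as in the denotational equations of Bistarelli et al. (2015). We make explicit two conventions that this reading needs.

- An agent is *terminated* if it is built from $\mathbf{success}$ by $\parallel$ and $\exists$. Otherwise $\exists x\,\mathbf{success}$ would be stuck.
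- Every call has one declaration, and the set of declarations is closed under permutations of variables. This holds if parameters are passed by substitution, or uniformly through diagonal constraints.

An agent is *hiding-free* if neither it nor its declarations contain $\exists$. It is *valued* if they contain only valued thresholds. It is *flat* if it contains neither $\exists$ nor calls.

We write $\mathbf{stop}$ for $\mathbf{ask}(\bar{\mathbf 0})\to_\theta\mathbf{success}$, where $\theta$ is valued with level $\mathbf 1$. No store enables this guard, so a computation that activates $\mathbf{stop}$ cannot succeed.

### 2.3 Maximal Parallelism

We restate rules R1–R17 of Bistarelli et al. (2015), recording what each agent adds to the store and letting inactive agents idle. At a store $\sigma$, an agent *moves* to a new agent and *contributes* a constraint. The contribution is $\bar{\mathbf 1}$ unless stated otherwise.

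- $\mathbf{success}$ moves to itself, and a call moves to its body.
- $\mathbf{tell}(c)\to_\theta A$ moves to $A$ and contributes $c$, provided $\theta(\sigma\otimes c)$.
- A choice moves to any $A_j$ whose guard is *enabled*, meaning $\sigma\sqsubseteq c_j$ and $\theta_j(\sigma)$.
- Provided $\theta(\sigma)$, the agent $\mathbf{now}_\theta\ c\ \mathbf{then}\ A\ \mathbf{else}\ B$ has the moves of $A$ if $\sigma\sqsubseteq c$, and those of $B$ otherwise.
- In $A\parallel B$ both components move, and their contributions are combined by $\otimes$.
- $\exists xA$ has the moves of $A$ with $x$ replaced by a new private variable.
- A tell, choice or now with no move under these clauses is *blocked* and moves to itself.

In one tick of a computation the agent moves, and its contribution is combined with the store. An agent has finitely many moves at each store, up to the names of new variables. By (1), *a blocked tell or now stays blocked forever*.

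### 2.4 Interleaving

We restate rules Q1–Q19 of the same paper. After its outermost binders are opened with new private variables, an agent is a parallel composition of *threads*. A *step* is taken by one thread. An unblocked tell, an unblocked choice and a call behave as above, and $\mathbf{success}$ has no step. For $k>0$, the thread $\mathbf{askp}_k(c)?_\theta\,A:B$ steps

- to $A$, if $\sigma\sqsubseteq c$ and $\theta(\sigma)$;
- to $B$, if $\theta(\sigma)$ fails;
- to $\mathbf{askp}_{k-1}(c)?_\theta\,A:B$, if $\sigma\not\sqsubseteq c$ and $\theta(\sigma)$. We call this a *waiting step*.

For $k=0$ it steps to $B$ unconditionally (a *time-out*).

During a step all other threads *age*: an $\mathbf{askp}$ thread with a positive counter decrements it, and any other thread is unchanged. Each tick of a computation consists of exactly one step.

## 3 Observables and Contexts

A computation is *successful* if it ends in a terminated agent. If its last store is $\gamma$, its *result* is $\gamma^\circ$.

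**Definition 2 (Observables).** $\mathcal O(A)$ is the set of results of the successful computations of $A$ from $\bar{\mathbf 1}$. For *tsccp-i*, $\mathcal O^t(A)$ is the set of pairs $(r,n)$ such that one of these computations has result $r$ and takes $n$ ticks.

The last store of such a computation depends only on private variables and on free variables of $A$. Hence $\mathcal O$ is the input/output observable of Bistarelli et al. (2015).

A *context* $C$ is a program with holes $\Box$, which may occur under binders and in the bodies of additional procedures. We consider only fillings that give well-formed programs.

**Definition 3 (Contextual preorders).** $A\lesssim B$ means that $\mathcal O(C[A])\subseteq\mathcal O(C[B])$ for every context $C$. The preorder $\lesssim_t$ uses $\mathcal O^t$ in place of $\mathcal O$. For valued agents, $\lesssim_v$ uses $\mathcal O$ and valued contexts only.

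A context is *simple* if it is flat and has exactly one hole.

**Lemma 2.** *Each of the three preorders is unchanged if only simple contexts are used.*

*Proof.* Assume the inclusion for $A,B$ in all simple contexts. The transition rules commute with permutations of variables. So the assumption also holds for $\rho A,\rho B$, for every permutation $\rho$ of the public variables.

Let $C^k$ be obtained from $C$ by replacing each call with $\mathbf{ask}(\bar{\mathbf 1})\to\mathit{body}$, repeatedly to depth $k$, and then replacing the remaining calls with $\mathbf{stop}$. The contents of the holes are not unfolded. A call and its replacement have the same transitions, and a finite computation reaches a bounded depth. Thus the successful computations of $C[X]$ correspond to those of the agents $C^k[X]$, $k\ge0$, with the same stores and lengths.

First let $C$ have a single hole, outside all procedure bodies. Each binder of $C^k$ is opened at most once. Rename its bound variables to distinct unused public variables, forming a set $Y$, and erase the binders. This gives a simple context $C'$ and a permutation $\rho$. For $X\in\{A,B\}$, the results of $C^k[X]$ are the $\exists_Y$-projections of those of $C'[\rho X]$, with the same running times. The inclusion follows for every $C^k$, and hence for $C$.

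For general $C$, the agent $C^k[A]$ contains finitely many permuted copies of $A$. By the previous case they can be replaced with copies of $B$ one at a time. All these constructions preserve valuedness. ∎

## 4 A Fully Abstract Model for *tsccp*

A *run* of $A$ from a public store $\sigma_1$, with public *inputs* $e_1,\dots,e_m$, is a sequence $A=A_1,\dots,A_{m+1}$ in which $A_i$ moves to $A_{i+1}$ at $\sigma_i$, contributing $\delta_i$, and
$$\sigma_{i+1}=\sigma_i\otimes\delta_i\otimes e_i .$$
It is *successful* if $A_{m+1}$ is terminated. A successful run can be prolonged by idle moves with input $\bar{\mathbf 1}$.

An environment knows its own inputs and sees $\sigma_i^\circ$. Through pointwise thresholds it sees a little more.

**Example 1.** Let $c$ be the crisp constraint fixing the value of $y$. The agents $\exists y(\mathbf{tell}(c)\to\mathbf{success})$ and $\mathbf{tell}(\bar{\mathbf 1})\to\mathbf{success}$ produce the same projections $\sigma_i^\circ$ under all inputs. Only the second succeeds in parallel with $\mathbf{tell}(\bar{\mathbf 1})\to\mathbf{ask}(\bar{\mathbf 1})\to_{[\bar{\mathbf 1}]}\mathbf{success}$.

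The marks $E_i$ and $\nu_i$ below record this additional information.

**Definition 4 (Observations).** An *observation* is a sequence
$$o=\langle\pi_1,d_1,E_1,\nu_1\rangle\cdots\langle\pi_n,d_n,E_n,\nu_n\rangle\,r\qquad(n\ge1).$$
Here $\pi_i,d_i,r$ are public constraints, $E_i$ is a finite multiset of public constraints, and $\nu_i\in\{0,1\}$. We allow $\nu_i=1$ only if $\pi_i\ne r$. Put $e_i=d_i\otimes\bigotimes E_i$.

A *witness* for $o$ is a successful run from $\pi_1$ with $m\ge n$ inputs $e_1,\dots,e_n,\bar{\mathbf 1},\dots,\bar{\mathbf 1}$, such that $\sigma_{m+1}^\circ=r$ and, for all $i\le n$:

- **(a)** $\sigma_i^\circ=\pi_i$;
- **(b)** $\sigma_i\otimes e$ is public for every $e\in E_i$;
- **(c)** if $\nu_i=1$, then $\sigma_i$ is not public.

$\mathcal M(A)$ is the set of observations witnessed by runs of $A$. Its subset $\mathcal M_0(A)$ consists of the *unmarked* observations, in which all $E_i$ are empty and all $\nu_i$ are $0$.

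### 4.1 Correctness

**Proposition 1 (Correctness).** $\mathcal O(A)=\{r\mid\langle\bar{\mathbf 1},\bar{\mathbf 1},\emptyset,0\rangle\,r\in\mathcal M_0(A)\}$.

*Proof.* The witnesses in question are the successful computations from $\bar{\mathbf 1}$, prolonged by an idle move if necessary. ∎

### 4.2 Full Abstraction and Compositionality

**Lemma 3 (Replacement).** *Let $U$ be flat, let $\sigma_1$ be public, and let $\mathcal M(A)\subseteq\mathcal M(B)$. Then every result of $A\parallel U$ from $\sigma_1$ is a result of $B\parallel U$ from $\sigma_1$. If $U$ is valued, $\mathcal M_0(A)\subseteq\mathcal M_0(B)$ suffices.*

*Proof.* Take a successful computation of $A\parallel U$ with $n\ge1$ ticks, stores $\sigma_1,\dots,\sigma_{n+1}$ and result $r$. Define an observation $o$ as follows.

- $\pi_i=\sigma_i^\circ$.
- $E_i$ contains, with multiplicity, each constraint $e$ told by $U$ at tick $i$ for which $\sigma_i\otimes e$ is public. It also contains $\bar{\mathbf 1}$ if $\sigma_i$ is public.
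- $d_i$ combines the other constraints told by $U$ at tick $i$.
- $\nu_i=1$ iff $\sigma_i$ is not public and $\pi_i\ne r$.

The moves of $A$ witness $o$. Hence $B$ has a witness too, with stores $\sigma_i'$. We show that the move made by $U$ at $\sigma_i$ is also possible at $\sigma'_i$. No tell or now is blocked in a successful computation, so this move rests on three kinds of fact.

*Entailment or non-entailment of a public constraint.* This is preserved, by (a) and (2).

*A threshold that holds at $\sigma_i\otimes e$*, where $e$ is $\bar{\mathbf 1}$ or is told at tick $i$. Suppose it fails at $\sigma'_i\otimes e$. By Lemma 1, $\sigma_i\otimes e$ is public and $\sigma_i'\otimes e$ is not. Then $e\in E_i$, contradicting (b).

*A threshold that fails at $\sigma_i$, in a choice blocked at tick $i$.* This choice is resolved later, through some guard $(c,\theta)$, so $r\sqsubseteq c$. By (1), $\theta(\sigma_i)$ holds. Since the choice is blocked, $\sigma_i\not\sqsubseteq c$, and therefore $\pi_i\ne r$. Suppose the failing threshold holds at $\sigma_i'$. By Lemma 1, $\sigma'_i$ is public and $\sigma_i$ is not. Then $\nu_i=1$, contradicting (c).

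So $U$ can repeat its $n$ moves beside the run of $B$, supplying exactly the inputs $e_1,\dots,e_n$. It is then terminated, and $B$ completes its run with result $r$.

If $U$ is valued, let $d_i$ be its whole contribution and use no marks. By Lemma 1, its thresholds have the same truth values in both computations. ∎

**Lemma 4 (Separation).** *If $o\in\mathcal M(A)\setminus\mathcal M(B)$ ends in $r$, there is a simple context $C$ with $r\in\mathcal O(C[A])\setminus\mathcal O(C[B])$. If $o$ is unmarked, $C$ is valued.*

*Proof.* For $i\le n$, consider the runs of $B$ from $\pi_1$ with inputs $e_1,\dots,e_{i-1}$. By finite branching, their last stores have only finitely many public projections. Let $W_i$ be the set of those projections $c$ with $\pi_i\not\sqsubseteq c$.

Put $T_{n+1}=\mathbf{success}$. For $i\le n$, let $T_i$ be a nest of $\mathbf{now}$ tests that behaves as $H_i$ if the store entails $\pi_i$ and no member of $W_i$, and as $\mathbf{stop}$ otherwise. These tests take no time. With $\prod$ denoting parallel composition,
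$$H_i=\big(\mathbf{tell}(d_i)\to T_{i+1}\big)\ \parallel\ \prod_{e\in E_i}\big(\mathbf{tell}(e)\to_{[\pi_i\otimes e]}\mathbf{success}\big)\ \parallel\ J_i .$$
If $\nu_i=0$, then $J_i=\mathbf{success}$. Otherwise
$$J_i=\big(\mathbf{ask}(\bar{\mathbf 1})\to_{[\pi_i]}\mathbf{stop}\big)+\big(\mathbf{ask}(r)\to\mathbf{success}\big).$$
Let $C=\mathbf{tell}(\pi_1)\to(\Box\parallel T_1)$, and count ticks after the initial tell.

Follow a witness of $A$ for $o$. At tick $i$, the agent $T_i$ behaves as $H_i$ by (a), and all its tells are executed by (b). If $\nu_i=1$, then $\sigma_i\sqsubset\pi_i$ by (c), so the first guard of $J_i$ is disabled forever. The second guard is enabled at the latest in the final store. Thus $r\in\mathcal O(C[A])$.

Suppose that $C[B]$ has a successful computation with result $r$ and stores $\sigma'_i$. We show by induction on $i\le n$ that $T_i$ starts at tick $i$, that (a)–(c) hold at $i$, and that the context contributes $e_i$ at that tick.

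Since $\mathbf{stop}$ is not activated, $\sigma_i'^\circ\sqsubseteq\pi_i$. If this inequality were strict, the induction hypothesis would give $\sigma_i'^\circ\in W_i$. The store entails its own projection, so $\mathbf{stop}$ would be activated. This proves (a).

Every tell of $H_i$ is executed at tick $i$, since otherwise it is blocked forever. Hence the contribution is $e_i$, and $T_{i+1}$ starts at the next tick. Moreover $[\pi_i\otimes e]$ holds at $\sigma'_i\otimes e$ for each $e\in E_i$, which is (b).

Let $\nu_i=1$. We have $r\sqsubseteq\pi_i$ and $r\ne\pi_i$, so the second guard of $J_i$ is disabled at tick $i$. If $\sigma'_i$ were public, the first guard would be enabled and $J_i$ would have to move to $\mathbf{stop}$. This proves (c).

After tick $n$ the context contributes only $\bar{\mathbf 1}$. So the moves of $B$ witness $o$, a contradiction. ∎

**Theorem 1 (Full abstraction for *tsccp*).** *For all agents, $A\lesssim B$ iff $\mathcal M(A)\subseteq\mathcal M(B)$. For valued agents, $A\lesssim_vB$ iff $\mathcal M_0(A)\subseteq\mathcal M_0(B)$.*

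*Proof.* Lemma 4 gives the implications from left to right. For the converses, Lemma 2 allows us to take a simple context $C$. For each store $\sigma$, induction on $C$ shows that one of the following holds.

1. The moves of $C[X]$ at $\sigma$ do not depend on $X$. They lead to agents $C'[X]$, where $C'$ is simple or has no hole.
2. There is a flat $U$ such that, for every $X$, the agents $C[X]$ and $X\parallel U$ have the same moves at $\sigma$, up to rearranging parallel components.

Case 2 occurs when the hole is reached through parallel compositions and selected branches of $\mathbf{now}$ only. If $C$ is valued, so is $U$.

Take a successful computation of $C[A]$, prolonged by one idle move. If case 2 never occurs, the hole is discarded, and the same moves form a successful computation of $C[B]$. Otherwise $C[B]$ can copy the computation up to the first occurrence of case 2. The store is then still public, and Lemma 3 completes the computation with the same result. ∎

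**Corollary 1 (Compositionality).** *If $\mathcal M(A)\subseteq\mathcal M(B)$, then $\mathcal M(C[A])\subseteq\mathcal M(C[B])$ for every context $C$. Moreover, $\mathcal M$ identifies any two agents that are identified by some compositional semantics correct for $\mathcal O$.*

*Proof.* Contexts compose, so they preserve $\lesssim$. Agents identified by a compositional and correct semantics have equal observables in every context. Both claims now follow from Theorem 1. ∎

## 5 Saturated Reactive Sequences

Corollary 1 shows that every construct acts as a monotone function on denotations, but it gives no formulas for these functions. We now obtain formulas, in terms of reactive sequences, in each of two settings.

- **(H)** The semiring is arbitrary, the agents compared are hiding-free, and the preorder is $\lesssim$. Contexts are unrestricted.
- **(I)** The semiring is invertible, the agents are valued, and the preorder is $\lesssim_v$. Hiding is allowed.

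In both settings the preorder is inclusion of $\mathcal M_0$. For (I) this is Theorem 1. In (H) all stores of a run are public, so condition (b) always holds and no witnessed observation has a mark $\nu_i=1$.

For public $\gamma$ and $\pi$, let
$$\mathrm{Sol}(\gamma,\pi)=\{d\text{ public}\mid\gamma\otimes d=\pi\}.$$
Consider sequences of public constraints of the form
$$s=\langle\pi_1,\gamma_1\rangle\cdots\langle\pi_n,\gamma_n\rangle\langle\pi_{n+1},\pi_{n+1}\rangle\qquad(n\ge0).\tag{3}$$
We call $s$ *realizable* if $\mathrm{Sol}(\pi_i,\gamma_i)$ and $\mathrm{Sol}(\gamma_i,\pi_{i+1})$ are nonempty for all $i\le n$.

The *sequence of a run* is given by $\pi_i=\sigma_i^\circ$ and $\gamma_i=(\sigma_i\otimes\delta_i)^\circ$. It is realizable in both settings. Let $\mathcal R^\circ(A)$ be the set of sequences of successful runs of $A$. In setting (H), this is the realizable part of the semantics $\mathcal R(A)$ of Bistarelli et al. (2015).

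**Definition 5 (Saturation).** For realizable $s,s'$, with $s$ as in (3), write $s\preceq s'$ if, for some $k\ge1$,
$$s'=\langle\pi_1,\gamma'_1\rangle\cdots\langle\pi_n,\gamma'_n\rangle\langle\pi_{n+1},\pi_{n+1}\rangle^k$$
and $\mathrm{Sol}(\gamma_i,\pi_{i+1})\subseteq\mathrm{Sol}(\gamma'_i,\pi_{i+1})$ for all $i\le n$. Put
$${\downarrow}S=\{s\mid s\preceq s'\text{ for some }s'\in S\},\qquad[\![A]\!]={\downarrow}\mathcal R^\circ(A).$$

Thus $\gamma_i'$ may stand for $\gamma_i$ if every input that leads from $\gamma_i$ to the next store also leads there from $\gamma'_i$. The relation $\preceq$ is a preorder. For transitivity at the repeated pairs, note that $\mathrm{Sol}(\pi,\pi)\subseteq\mathrm{Sol}(\gamma,\pi)$ forces $\gamma=\pi$.

### 5.1 Full Abstraction

**Lemma 5 (Exchange of inputs).** *In settings (H) and (I), the store $\sigma_{i+1}$ of a run is determined by $\sigma_i\otimes\delta_i$ and $\pi_{i+1}$. Each input $e_i$ can be replaced by any $e'_i\in\mathrm{Sol}(\gamma_i,\pi_{i+1})$ without changing the moves or the stores.*

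*Proof.* Let $\tau=\sigma_i\otimes\delta_i$, so that $\tau\sqsubseteq\tau^\circ=\gamma_i$. There is a constraint $u$, depending only on $\tau$, with $\tau=u\otimes\gamma_i$. In (H) take $u=\bar{\mathbf 1}$, and in (I) apply invertibility pointwise. For every $e\in\mathrm{Sol}(\gamma_i,\pi_{i+1})$ we get $\tau\otimes e=u\otimes\pi_{i+1}$. By (2), $e_i$ is one such $e$. ∎

Different inputs may be needed to exclude different competitors $\gamma'$. The next lemma merges these inputs into one, in any semiring.

**Lemma 6 (Superposition).** *Let $\mathrm{Sol}(\gamma,\pi)\ne\emptyset$, and let $\Gamma$ be a finite set of public constraints. There is $d\in\mathrm{Sol}(\gamma,\pi)$ such that, for every $\gamma'\in\Gamma$,*
$$\gamma'\otimes d=\pi\quad\Longrightarrow\quad\mathrm{Sol}(\gamma,\pi)\subseteq\mathrm{Sol}(\gamma',\pi).$$

*Proof.* Choose $d_1,\dots,d_k\in\mathrm{Sol}(\gamma,\pi)$, with $k\ge1$, that include a counterexample for each $\gamma'\in\Gamma$ for which the inclusion fails. Take public variables $z_1,\dots,z_k$ on which none of $\gamma$, $\pi$, the $d_j$ and the members of $\Gamma$ depends. Since $|D|\ge2$, there is a surjection $h:D^k\to\{1,\dots,k\}$. Define
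$$d(\eta)=d_{h(\eta(z_1),\dots,\eta(z_k))}(\eta).$$
Let $\gamma'\in\Gamma\cup\{\gamma\}$. Varying the values of $z_1,\dots,z_k$ shows that $\gamma'\otimes d=\pi$ iff $\gamma'\otimes d_j=\pi$ for every $j$. Both claims follow. ∎

**Theorem 2 (Full abstraction of saturation).** *In setting (H), $A\lesssim B$ iff $[\![A]\!]\subseteq[\![B]\!]$. In setting (I), $A\lesssim_vB$ iff $[\![A]\!]\subseteq[\![B]\!]$.*

*Proof.* We show that $[\![A]\!]\subseteq[\![B]\!]$ is equivalent to $\mathcal M_0(A)\subseteq\mathcal M_0(B)$.

Assume $[\![A]\!]\subseteq[\![B]\!]$. Take a witness for $o\in\mathcal M_0(A)$, with inputs $e_1,\dots,e_m$ and sequence $s$. Then $s\preceq s'$ for the sequence $s'$ of some successful run of $B$. For $i\le m$ we have $e_i\in\mathrm{Sol}(\gamma_i,\pi_{i+1})\subseteq\mathrm{Sol}(\gamma'_i,\pi_{i+1})$. By Lemma 5, this run of $B$ can be given the inputs $e_1,\dots,e_m,\bar{\mathbf 1},\dots,\bar{\mathbf 1}$. It then witnesses $o$.

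Conversely, assume $\mathcal M_0(A)\subseteq\mathcal M_0(B)$, and let $s\in\mathcal R^\circ(A)$ be as in (3). For $i\le n$, consider all runs of $B$, with any inputs, whose first $i$ stores have projections $\pi_1,\dots,\pi_i$. Let $\Gamma_i$ be the set of their values $(\sigma_i'\otimes\delta_i')^\circ$. It is finite, by finite branching and the first claim of Lemma 5.

Apply Lemma 6 to $\gamma_i$, $\pi_{i+1}$ and $\Gamma_i$, obtaining $d_i$. By Lemma 5, the observation
$$\langle\pi_1,d_1,\emptyset,0\rangle\cdots\langle\pi_n,d_n,\emptyset,0\rangle\langle\pi_{n+1},\bar{\mathbf 1},\emptyset,0\rangle\,\pi_{n+1}$$
belongs to $\mathcal M_0(A)$. So $B$ has a witness for it, with sequence $s'$.

For $i\le n$ we have $\gamma'_i\in\Gamma_i$ and $\gamma'_i\otimes d_i=\pi_{i+1}$. This gives the inclusion required by Definition 5. The projection at tick $n+1$ already equals the final result, and projections decrease. Hence all remaining pairs of $s'$ are $\langle\pi_{n+1},\pi_{n+1}\rangle$, and $s\preceq s'$. Transitivity gives $[\![A]\!]\subseteq[\![B]\!]$. ∎

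Saturation can be checked on semiring values. If $\mathrm{Sol}(\gamma,\pi)$ is nonempty, it is included in $\mathrm{Sol}(\gamma',\pi)$ iff
$$\gamma(\eta)\times a=\pi(\eta)\ \Longrightarrow\ \gamma'(\eta)\times a=\pi(\eta)\qquad\text{for all }\eta\text{ and all }a\in K.$$
Sufficiency is immediate. For necessity, change a given solution to $a$ at one assignment of the finitely many variables involved.

**Example 2.** Let $\pi\sqsubseteq\gamma$ and $\pi\sqsubseteq\gamma'$. In the weighted semiring, the condition says that $\gamma'(\eta)=\gamma(\eta)$ whenever $\pi(\eta)$ is finite or $\gamma(\eta)$ is infinite. In the fuzzy semiring, it says that $\gamma(\eta)=\pi(\eta)$ implies $\gamma'(\eta)=\pi(\eta)$. Consider the fuzzy agents
$$A_a=\mathbf{tell}(\bar a)\to\mathbf{now}\ \overline{0.2}\ \mathbf{then}\ \mathbf{success}\ \mathbf{else}\ \mathbf{stop}\qquad(a>0.2).$$
In a successful run $\pi_2\sqsubseteq\overline{0.2}$. So $\gamma_1(\eta)=\pi_2(\eta)$ iff $\pi_1(\eta)=\pi_2(\eta)$, whatever the value of $a$. By Theorem 2 all these agents are interchangeable, although $\mathcal R$ separates any two of them. Over every semiring, $\mathcal R$ also separates the interchangeable agents $\mathbf{success}$ and $\mathbf{tell}(\bar{\mathbf 1})\to\mathbf{success}$.

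### 5.2 Compositionality

The first four operators below are those of Bistarelli et al. (2015). The last adapts the connected sequences of de Boer et al. (2000). A sequence (3) is *$y$-connected* if $\pi_1$ does not depend on $y$ and each $\mathrm{Sol}(\gamma_i,\pi_{i+1})$ has a member that does not depend on $y$. We write $(x\,y)$ for the transposition of two variables.

**Definition 6 (Semantic operators).** The following operators act on sets of realizable sequences. Only realizable outputs are kept.

- **Tell.** The sequences $\langle\pi,\pi\otimes c\rangle\cdot s$ with $\theta(\pi\otimes c)$ and $s\in S$.
- **Choice.** The sequences $\langle\pi_1,\pi_1\rangle\cdots\langle\pi_l,\pi_l\rangle\cdot s$ such that no guard is enabled at $\pi_1,\dots,\pi_{l-1}$, some guard $j$ is enabled at $\pi_l$, and $s\in S_j$.
- **Now.** The sequences whose first store $\pi$ satisfies $\theta$, and which lie in $S_1$ if $\pi\sqsubseteq c$ and in $S_2$ otherwise.
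- **Parallel composition.** For two sequences, in $S_1$ and $S_2$, with the same $\pi_1,\dots,\pi_{n+1}$ and with outputs $\pi_i\otimes\alpha_i$ and $\pi_i\otimes\beta_i$ ($i\le n$), the sequence with outputs $\pi_i\otimes\alpha_i\otimes\beta_i$. This does not depend on the choice of $\alpha_i,\beta_i$.
- **Hiding of $x$.** The sequences $s$ such that, for all but finitely many public $y$, we have $s=\exists_ys'$ for some $y$-connected $s'\in(x\,y)S$. Here $\exists_y$ is applied componentwise.

We write $\widetilde{op}$ for the operator associated with a construct $op$.

**Theorem 3 (Compositionality).** *In each of the settings (H) and (I), $[\![\cdot]\!]$ is the least solution, on the agents of that setting, of*
$$\begin{aligned}
[\![\mathbf{success}]\!]&={\downarrow}\{\text{realizable }\langle\pi_1,\pi_1\rangle\cdots\langle\pi_l,\pi_l\rangle\mid l\ge1\},\\
[\![op(A_1,\dots,A_k)]\!]&={\downarrow}\,\widetilde{op}([\![A_1]\!],\dots,[\![A_k]\!]),\\
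[\![p(x)]\!]&=[\![\mathbf{ask}(\bar{\mathbf 1})\to A]\!]\qquad\text{if }p(x)::A .
\end{aligned}$$

*Proof.* The first and third equations follow directly from the moves. We prove the second in two steps, and then prove minimality.

**Step 1:** $[\![op(A_1,\dots,A_k)]\!]={\downarrow}\widetilde{op}(\mathcal R^\circ(A_1),\dots,\mathcal R^\circ(A_k))$.

For tell, choice and now, the store is public until the continuation starts, and a blocked tell or now never recovers. So the operators describe exactly the successful runs, with one exception. If a branch of now is terminated, the operator also yields one-pair sequences $\langle\pi,\pi\rangle$. These lie below $\langle\pi,\pi\rangle\langle\pi,\pi\rangle$, which comes from a run.

For $A\parallel B$, consider sequences of moves of $A$ and of $B$ that use disjoint private variables. Let $\lambda_i$ and $\mu_i$ combine their respective contributions before tick $i$. Choose public $\alpha_i,\beta_i$ with
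$$\lambda_{i+1}^\circ=\lambda_i^\circ\otimes\alpha_i,\qquad\mu_{i+1}^\circ=\mu_i^\circ\otimes\beta_i .$$
In (H) take the contributions themselves, and in (I) use invertibility.

Under inputs $e_j$, the joint store at tick $i$ is $\sigma_1\otimes\lambda_i\otimes\mu_i\otimes\bigotimes_{j<i}e_j$. Projecting away the private variables of $B$ replaces $\mu_i$ with $\bigotimes_{j<i}\beta_j$. This does not affect the moves of $A$: in (H) nothing is projected, and in (I) the projection preserves the entailment tests and valued thresholds of $A$. The same holds with the two agents exchanged. Hence the moves form a run of $A\parallel B$ with inputs $e_i$ iff they form runs of $A$ and $B$ with inputs $\beta_i\otimes e_i$ and $\alpha_i\otimes e_i$ respectively. The three sequences then have the same $\pi_i$, and their outputs are $\pi_i\otimes\alpha_i\otimes\beta_i$, $\pi_i\otimes\alpha_i$ and $\pi_i\otimes\beta_i$.

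This decomposes every joint run. Conversely, take successful runs of $A$ and $B$ whose sequences have a realizable composite. Compute $\alpha_i,\beta_i$ from their moves, so that their outputs are $\pi_i\otimes\alpha_i$ and $\pi_i\otimes\beta_i$. Choose $e_i\in\mathrm{Sol}(\pi_i\otimes\alpha_i\otimes\beta_i,\pi_{i+1})$. By Lemma 5 the runs can be given the inputs $\beta_i\otimes e_i$ and $\alpha_i\otimes e_i$, so they combine into a joint run.

For $\exists xA$, take a run with sequence $s$. Let $y\ne x$ be a public variable that occurs neither in $A$, nor in the initial store, nor in the inputs. Use $y$ in place of the private variable chosen for $x$. This gives a run of $(x\,y)A$ with a $y$-connected sequence $s'$, and $s=\exists_ys'$. Conversely, let $y\neq x$ not occur in $A$, and let $s'\in\mathcal R^\circ((x\,y)A)=(x\,y)\mathcal R^\circ(A)$ be $y$-connected. By Lemma 5, its run can be given inputs that do not depend on $y$. Making $y$ private gives $\exists_ys'\in\mathcal R^\circ(\exists xA)$.

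**Step 2:** saturating the arguments adds nothing to the right-hand side of Step 1.

Tell, choice and now inspect only the first store of an argument, and retain that argument as a suffix. Since $\preceq$ preserves the first store, these operators preserve $\preceq$.

For parallel composition, replace the two arguments by $\preceq$-larger members of $\mathcal R^\circ(A)$ and $\mathcal R^\circ(B)$, prolonged to equal length. Consider a position with store $\pi$ and next store $\pi'$, where the factors $\alpha,\beta$ become $\alpha',\beta'$. Using the two inclusions of Definition 5 in turn, for every public $d$,
$$\pi\otimes\alpha\otimes\beta\otimes d=\pi'\ \Longrightarrow\ \pi\otimes\alpha'\otimes\beta\otimes d=\pi'\ \Longrightarrow\ \pi\otimes\alpha'\otimes\beta'\otimes d=\pi'.$$
So the new composite is realizable and lies above the old one.

For hiding, which arises only in (I), let $y\neq x$ not occur in $A$. Let $s'$ be $y$-connected, with $s'\preceq s''\in\mathcal R^\circ((x\,y)A)$. Then $s''$ is $y$-connected, so $\exists_ys''\in\mathcal R^\circ(\exists xA)$. It remains to show that $\exists_ys'\preceq\exists_ys''$.

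Consider corresponding outputs $\gamma,\gamma''$ with next store $\pi'$. Let $d\in\mathrm{Sol}(\exists_y\gamma,\exists_y\pi')$. By treating each value of $y$ separately, we may assume that $d$ does not depend on $y$. Take $d_0\in\mathrm{Sol}(\gamma,\pi')$ not depending on $y$, and write $\gamma=u\otimes\exists_y\gamma$. Then $(\exists_y\gamma)\otimes d_0=\exists_y\pi'$, and so
$$\gamma\otimes d=u\otimes\exists_y\pi'=\gamma\otimes d_0=\pi' .$$
Hence $\gamma''\otimes d=\pi'$. Projecting gives $d\in\mathrm{Sol}(\exists_y\gamma'',\exists_y\pi')$.

**Minimality.** Let $I$ be any solution, and let $A^k$ be the unfolding used in Lemma 2. The operators are monotone and $[\![\mathbf{stop}]\!]=\emptyset$. Induction on $k$, and within it on $A$, therefore gives $[\![A^k]\!]\subseteq I(A)$. Runs are finite, so $[\![A]\!]=\bigcup_k[\![A^k]\!]\subseteq I(A)$. ∎

## 6 A Fully Abstract Model for *tsccp-i* with Running Times

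Under interleaving, the environment examines the store only at the ticks that it takes for itself. Its waiting steps need separate treatment. They affect its state exactly as ageing does, so it cannot tell whether it or the agent used such a tick.

A *probe* has one of three forms, all with public data:

- $\mathrm{tell}(d,\theta)$ *passes* at $\sigma$ if $\theta(\sigma\otimes d)$, and changes the store to $\sigma\otimes d$;
- $\mathrm{ask}(c,\theta)$ passes if $\sigma\sqsubseteq c$ and $\theta(\sigma)$;
- $\mathrm{fail}(\theta)$ passes if $\theta(\sigma)$ fails.

The last two leave the store unchanged. A *permit* is a public pair $(c,\theta)$. It is *valid* at $\sigma$ if $\sigma\not\sqsubseteq c$ and $\theta(\sigma)$. A *gap* is a finite set of permits.

**Definition 7 (Scheduled observations).** A *schedule* is a word $w=w_1\cdots w_n$, $n\ge0$, of probes and gaps, such that $w_{i+1}\subseteq w_i$ whenever both letters are gaps.

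The set $\mathcal M^{\mathrm{int}}(A)$ consists of the triples $(\sigma,w,r)$, with $\sigma$ public, for which $A$ has an execution of $n$ ticks from $\sigma$, called a *witness*, of the following kind.

- If $w_i$ is a probe, it passes and is applied to the store, while the agent ages.
- If $w_i$ is a gap, either the agent takes a step, or some permit in $w_i$ is valid and the agent ages with the store unchanged.
- After tick $n$ the agent is terminated, and the store has projection $r$.

### 6.1 Correctness

**Proposition 2 (Correctness).** *We have $\mathcal O^t(A)=\{(r,n)\mid(\bar{\mathbf 1},\emptyset^n,r)\in\mathcal M^{\mathrm{int}}(A)\}$, where $\emptyset^n$ is the word of $n$ empty gaps. In particular, $\mathcal M^{\mathrm{int}}(A)$ determines $\mathcal O(A)$.*

*Proof.* In an empty gap the agent must take a step. ∎

### 6.2 Enforcing a Timeline

A tell carries no timer, and an extra step that checked the time would disturb the tested agent. The next construction postpones all such checks until after tick $n$. It does not use the store for synchronization, so it also works when the store has become $\bar{\mathbf 0}$.

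**Lemma 7 (Definability).** *For every public $\sigma$ and every schedule $w$, there are a simple context $C$ and a number $N$ such that, for all $X$ and $r$,*
$$(r,N+1)\in\mathcal O^t(C[X])\iff(\sigma,w,r)\in\mathcal M^{\mathrm{int}}(X).$$

*Proof.* **Timers.** Define
$$\mathrm{Within}(k,Z)=\mathbf{askp}_k(\bar{\mathbf 1})?\,Z:\mathbf{stop},\qquad\mathrm{After}(k,Z)=\mathbf{askp}_k(\bar{\mathbf 1})?\,\mathbf{stop}:Z .$$
Neither has waiting steps. In a successful computation each takes exactly one step, which leads to $Z$. If the thread is created at tick $t$, this step is possible exactly at the ticks $t+1,\dots,t+k$ for Within, and at the ticks from $t+k+1$ onwards for After.

Let $\mathrm{Burst}_0=\mathbf{success}$ and $\mathrm{Burst}_{l+1}=\mathrm{Within}(1,\mathrm{Burst}_l)$. In a successful computation, $\mathrm{Burst}_l$ takes the $l$ ticks immediately following its creation.

**Construction.** Let $w$ have length $n$ and probes at positions $t_1<\dots<t_m$. Put $t_0=0$. We introduce the following *tasks*:

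- $(\mathrm{lo},j)$ and $(\mathrm{hi},j)$, for $1\le j\le m$;
- $(p,j)$, for $0\le j\le m$ and each permit $p\in w_{t_j+1}$, if this letter exists and is a gap.

Consecutive gaps decrease. So, within the stretch of gaps following $t_j$, those containing $p$ occupy positions $t_j+1,\dots,t_j+k(p,j)$ for some $k(p,j)\ge1$.

Number the tasks $1,\dots,q$. Set
$$u_0=n+1,\qquad u_b=u_{b-1}+(n+b)+1,\qquad h_b=u_{b-1}+1,\qquad N=u_q .$$
*Window $b$* consists of the $n+b$ ticks strictly between $u_{b-1}$ and $u_b$. Its first tick is $h_b$. With $Z_b=\mathrm{Burst}_{n+b-1}$, define
$$G_b=\begin{cases}\mathrm{Within}(h_b-t_j,\ Z_b)&\text{if task }b\text{ is }(\mathrm{lo},j),\\ \mathrm{After}(h_b-t_j-1,\ Z_b)&\text{if task }b\text{ is }(\mathrm{hi},j),\\ \mathbf{askp}_{k(p,j)}(c)?_\theta\,\mathbf{stop}:Z_b&\text{if task }b\text{ is }(p,j),\ p=(c,\theta).\end{cases}$$
We call the step from $G_b$ to $Z_b$ the *exit* of $G_b$.

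Let $T_j$ be the parallel composition of the $G_b$ whose task has index $j$; an empty composition is $\mathbf{success}$. If $j<m$, add to $T_j$ one thread that performs the probe at position $t_{j+1}$. According to the form of that probe, this thread is
$$\mathbf{tell}(d)\to_\theta T_{j+1},\qquad\mathbf{ask}(c)\to_\theta T_{j+1},\qquad\text{or}\qquad\mathbf{askp}_N(\bar{\mathbf 1})?_\theta\,\mathbf{stop}:T_{j+1}.$$
The third thread has no waiting steps and cannot time out by tick $N$. So, up to that tick, it can reach $T_{j+1}$ exactly when $\theta$ fails. Finally, let
$$\mathrm{Comb}=\mathrm{After}(n,\mathrm{After}(n+1,\dots\mathrm{After}(n+q,\mathbf{success})\dots)),$$
$$C=\mathbf{tell}(\sigma)\to(\Box\parallel\mathrm{Comb}\parallel T_0).$$
We count the initial tell as tick $0$.

**From a witness to a computation.** Follow the witness during ticks $1,\dots,n$. The probe threads perform the probes. When $X$ ages in a gap, the thread $G_b$ of a valid permit takes a waiting step; its counter is positive by the choice of $k(p,j)$.

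Afterwards let Comb step at $u_0,\dots,u_q$. Let each $G_b$ exit at $h_b$, which its timer allows, and let $Z_b$ fill the rest of window $b$. These steps do not change the store. The computation succeeds at tick $N$ with result $r$.

**From a computation to a witness.** Take a successful computation that ends at tick $N$ with result $r$. The first step of Comb occurs at tick $n+1$ or later. Its following steps are separated by at least $n+2,\dots,n+q+1$ ticks. These bounds add up to $N$, so its steps occur exactly at $u_0,\dots,u_q$. The other ticks in $1,\dots,N$ form the initial interval, of length $n$, and the windows, of lengths $n+1,\dots,n+q$.

The exit of $G_b$ and the steps of $Z_b$ form a block of $n+b$ consecutive ticks. These blocks are pairwise disjoint and avoid the steps of Comb. Block $q$ fits only in window $q$, and fills it. Block $q-1$ then fits only in window $q-1$. By descending induction, block $b$ fills window $b$ for every $b$. In particular, $G_b$ exits at $h_b$.

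Suppose the $j$-th probe is performed at tick $t'_j$. This is when $T_j$ is created. The task $(\mathrm{lo},j)$ gives $h_b\le t'_j+h_b-t_j$, so $t'_j\ge t_j$. The task $(\mathrm{hi},j)$, with its own number $b$, gives $h_b\ge t'_j+h_b-t_j$, so $t_j'\le t_j$. Thus every probe passes at its prescribed tick.

Each other tick $i\le n$ is a step of $X$ or a waiting step for some task $(p,j)$. In the latter case $p$ is valid and $t_j<i\le t_j+k(p,j)$, so $p\in w_i$.

All ticks after $n$ belong to Comb and to the blocks, and none changes the store. Ageing cannot terminate an agent, so $X$ is already terminated after tick $n$. The first $n$ ticks therefore witness $(\sigma,w,r)$. ∎

**Example 3.** Let $w$ be a probe followed by an empty gap. Then $n=q=2$ and $N=12$, and the only successful timeline of that length is:

| Tick | 1 | 2 | 3 | 4–6 | 7 | 8–11 | 12 |
|---|---|---|---|---|---|---|---|
| Taken by | probe | $X$ | Comb | block 1 | Comb | block 2 | Comb |

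If task 2 is $(\mathrm{hi},1)$, the probe creates $G_2=\mathrm{After}(6,\mathrm{Burst}_3)$. Were the probe performed at tick 2, this thread could not exit at tick 8.

### 6.3 Full Abstraction and Compositionality

**Theorem 4 (Full abstraction for *tsccp-i* with running times).** *For all agents, $A\lesssim_tB$ iff $\mathcal M^{\mathrm{int}}(A)\subseteq\mathcal M^{\mathrm{int}}(B)$.*

*Proof.* The implication from left to right follows from Lemma 7. For the converse, by Lemma 2 it suffices to consider a successful computation of $C[A]$ with $C$ simple.

Until the hole is activated, $C[B]$ can take the same steps. If it is never activated, we are done. Otherwise, at that moment the agent is $A\parallel U$ with $U$ flat, and the store $\sigma$ is public. Assign a letter to each remaining tick as follows.

- A tell of $U$ gives the corresponding tell probe.
- A choice step of $U$, or a step to the first branch of an askp, gives the ask probe of the guard used.
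- A step of $U$ caused by a failed askp threshold gives a fail probe.
- A time-out of $U$ gives the ask probe with constraint $\bar{\mathbf 1}$ and the trivial threshold.
- A step of $A$, or a waiting step of $U$, gives a gap. It consists of the pairs $(c,\theta)$ of the askp threads of $U$ whose counters are positive at that tick.

During a gap the state of $U$ only ages, so consecutive gaps decrease. We obtain a schedule $w$ with $(\sigma,w,r)\in\mathcal M^{\mathrm{int}}(A)$, where $r$ is the result of the computation.

Take a witness of $B$ for this triple. At a probe, $U$ can repeat its original step, because the probe passes. At a gap, either $B$ takes a step and $U$ ages, or a valid permit lets $U$ take a waiting step. In both cases $U$ reaches the same state as in the original computation. So $B\parallel U$ succeeds with the same result after the same number of ticks. ∎

**Corollary 2 (Compositionality).** *Inclusion of $\mathcal M^{\mathrm{int}}$ is preserved by all contexts. Moreover, $\mathcal M^{\mathrm{int}}$ identifies any two agents that are identified by some compositional semantics correct for $\mathcal O^t$.*

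*Proof.* Argue as for Corollary 1, using Theorem 4. ∎

Running time cannot be dropped from Theorem 4. Inclusion of $\mathcal M^{\mathrm{int}}$ implies $\lesssim$, but the converse fails. Indeed, $\mathbf{success}\lesssim\mathbf{tell}(\bar{\mathbf 1})\to\mathbf{success}$, since in a simple context the tell can be executed last. Yet the two agents have different running times.

## 7 Related Work

The languages, the semantics $\mathcal R$ and the operators other than hiding in Definition 6 are due to Bistarelli et al. (2015). Their interleaving discipline follows Timed Linda (de Boer et al. 2004), which also has a correct model based on reactive sequences.

The closest full abstraction theorem is that of de Boer et al. (2000) for crisp *tccp*. The idea of reaching full abstraction by saturating sets of sequences comes from that work and from the untimed models of de Boer and Palamidessi (1991) and Brookes (1996). Theorems 1–3 dispense with idempotence and account for thresholds. We work with finite domains and successful termination, so our statements do not literally contain theirs.

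Comini et al. (2011) give a semantics of *tccp* that is fully abstract for small-step behaviour, where intermediate stores are observed directly. For untimed soft languages, Gadducci et al. (2017) characterize an observational equivalence coinductively, and Bussi et al. (2022) study bisimulation with local variables. For timed process calculi, characterizations of may-testing are given by Lowe and Ouaknine (2005) and, with asynchronous communication, by Bernardi et al. (2026).

Several of our tools have familiar origins. Lemma 2 is a context lemma in the style of Milner (1977), and building a test for each observation follows De Nicola and Hennessy (1984). The quantifier "for all but finitely many variables" is that of Gabbay and Pitts (2002). The agent Comb resembles the enforcer tasks that divide a timeline in scheduling reductions (Garey and Johnson 1979).

## 8 Conclusion and Future Work

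We have characterized when one timed soft agent can replace another in every context, over any nontrivial c-semiring and any finite domain with at least two values. Under maximal parallelism the characterization uses only the results of successful computations. It takes the form of explicit equations on saturated reactive sequences for hiding-free agents, and for the valued sublanguage over invertible semirings. Under interleaving it uses results together with running times.

Two questions remain. The first is to characterize $\lesssim$ for *tsccp-i* when running time is not observed. Lemma 7 does not apply there, because the total time is what fixes the steps of Comb. The second is to find explicit semantic operators for $\mathcal M$ outside the settings of Section 5, and for $\mathcal M^{\mathrm{int}}$.
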